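**POINTWISE STRONG LAWS FOR NEAREST NEIGHBOR DENSITY ESTIMATORS WITH IRREGULAR KERNELS**

Claude

*Autonomous unpublished manuscript*

**1.** *Introduction.* Suppose that a density $f$ on $\mathbb R^p$ is to be estimated at a fixed point $z$ from independent observations $X_1,X_2,\ldots$ drawn from $f$. Fix any norm $\|\cdot\|$. Write $B$ for its open unit ball, $c=\lambda(B)$ for the Lebesgue measure of $B$, and $S(r)$ for the closed ball of radius $r$ about $z$. Put $Y_i=z-X_i$ and $D_i=\|Y_i\|$, and let $R(n,k)$ be the $k$th smallest of $D_1,\ldots,D_n$. Throughout, a *kernel* is a Borel probability density $K$ which vanishes outside $B$. The nearest neighbor estimator with kernel $K$ is

$$f_{n,k}(z)=\frac{1}{nR(n,k)^p}\sum_{i=1}^n K\Big(\frac{Y_i}{R(n,k)}\Big).$$

Apart from a factor $(k-1)/k$, the uniform kernel gives $g_{n,k}(z)=k/(ncR(n,k)^p)$. We write $R(n)$, $f_n$ and $g_n$ when $k=k(n)$, where

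$$k(n)\to\infty,\qquad k(n)/n\to0. \tag{1.1}$$

A bounded $K$ may also be allowed nonzero values on the boundary of $B$. This changes $f_{n,k}$ by $O(g_{n,k}/k)$ and affects none of our conclusions.

Weak consistency of $g_n$ is due to Loftsgaarden and Quesenberry [11]. Moore and Yackel [13], using work of Kiefer [8], proved that $g_n(z)\to f(z)$ almost surely (a.s.) at continuity points of $f$ when

$$k(n)/\log\log n\to\infty. \tag{1.2}$$

They proved asymptotic normality for all bounded kernels, but left a.s. consistency under (1.2) as a goal for general kernels. They set the same goal for the bandwidth estimator $\hat f_n$, in which a constant $r(n)$ replaces $R(n)$; consistency theorems for the two estimators are related in [12].

The later results known to us require some regularity of the kernel. Devroye and Penrod [5] obtained a.s. consistency at almost every $z$ for random bandwidths $h\to0$ with $nh^p/\log\log n\to\infty$ a.s. and bounded, compactly supported, Riemann integrable kernels. This covers $f_n$ for such kernels. Dony and Einmahl [6] gave pointwise rates, uniform in the bandwidth, under entropy conditions. Laws of the iterated logarithm with the classical norming were found under regularity conditions by Hall [7] and Arcones [1] for bandwidth estimators, and by Ralescu [14] for nearest neighbor estimators. Here we assume no continuity, Riemann integrability or entropy bound for $K$.

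Sections 2 and 3 treat consistency. In Section 2 we show that (1.1) and (1.2) give a.s. consistency at every Lebesgue point for every bounded kernel, uniformly over a range of $k$. If $f$ is bounded on a ball about $z$ of positive probability, boundedness of $K$ can be weakened to

$$\int_B e^{\gamma K(u)}\,du<\infty\quad\text{for some }\gamma>0. \tag{1.3}$$

Section 3 gives converses when $f$ is continuous and positive at $z$. There (1.3) describes exactly the kernels for which (1.1) and (1.2) always suffice, and for nondecreasing $k(n)$ condition (1.2) is necessary whatever the kernel. We also show that for $\hat f_n$ the goal cannot be reached for all bounded kernels.

Sections 4 and 5 give the exact a.s. rate for every bounded kernel. They assume that $f$ is continuous and positive at $z$, and that $k(n)$ is nondecreasing, regularly varying of index less than one, and satisfies (1.2). In Section 4 we find that the usual norming must be increased by the expected maximum of a Gaussian process, determined by $K$, over $k(n)$ random points. Section 5 shows that this term is negligible for all bounded kernels if and only if $\log k(n)=O(\log\log n)$. Otherwise the classical law fails even for some continuous radial kernel.

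**2.** *Almost sure consistency, general kernel case.* Let $k_1(n)\le k_2(n)$ be positive integers with

$$k_1(n)/\log\log n\to\infty,\qquad k_2(n)/n\to0. \tag{2.1}$$

Regularity of $K$ can be dispensed with because the set of $k$ nearest neighbors changes, on average, at most $k$ times while the sample size doubles. The first lemma uses this through the symmetry argument familiar from the theory of records.

LEMMA 1. *Let $E_{n,k}$ be the event that the $k$ nearest to $z$ of $X_1,\ldots,X_n$, listed in order of distance, form a point of a Borel set depending on $k$ but not on $n$. Suppose that $P(E_{n,k})\le2e^{-bk}$ for some $b>0$ and all $n\ge k$. Then a.s. only finitely many $E_{n,k}$ with $k_1(n)\le k\le k_2(n)$ occur.*

PROOF. If $E_{n,k}$ occurs and $E_{n-1,k}$ does not, then $X_n$ is among the $k$ nearest of the first $n$ observations. Since $E_{n,k}$ is invariant under permutations of these observations, this has probability at most $(k/n)P(E_{n,k})$. Hence for $k\le N$,

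$$P\Big(\bigcup_{n=N}^{2N}E_{n,k}\Big)\le\Big(1+\sum_{n=N+1}^{2N}\frac kn\Big)2e^{-bk}\le2(1+k)e^{-bk}.$$

Take $N=2^j$ and sum over $k\ge\kappa_j=\min_{N\le n\le2N}k_1(n)$. The sum is $O(e^{-b\kappa_j/2})$, which is summable in $j$ because $\kappa_j/\log j\to\infty$. The Borel-Cantelli lemma finishes the proof. ∎

Let $H(r)=P[D_1\le r]$, and define

$$\theta(r)=\frac{H(r)}{r^p},\qquad \bar f(r)=\int K(u)f(z-ru)\,du,\qquad A_{n,k}=\frac1k\sum_{i=1}^nK\Big(\frac{Y_i}{R(n,k)}\Big).$$

With $R=R(n,k)$ we have

$$f_{n,k}(z)=\frac{k}{nH(R)}\,\theta(R)\,A_{n,k}=c\,g_{n,k}(z)A_{n,k}. \tag{2.2}$$

As in [13], we condition on $R=r$. Then $kA_{n,k}$ is distributed as a sum of $k-1$ independent copies of $K(U)$, where $U$ has density $q_r(u)=f(z-ru)/\theta(r)$ on $B$. The mean of $K(U)$ is $\bar f(r)/\theta(r)$.

Recall that $z$ is a Lebesgue point if $\int_{S(r)}|f(x)-f(z)|\,dx=o(r^p)$ as $r\to0$. Almost every point, and every continuity point, is a Lebesgue point.

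THEOREM 1. *Let $z$ be a Lebesgue point of $f$ and let (2.1) hold. Suppose either that* (i) *$K$ is bounded, or that* (ii) *$K$ satisfies (1.3) and $f$ is bounded on some $S(r_1)$ with $H(r_1)>0$. Then*

$$\max_{k_1(n)\le k\le k_2(n)}|f_{n,k}(z)-f(z)|\to0\quad a.s.$$

PROOF. All limits in $n$ below are uniform in $k_1(n)\le k\le k_2(n)$. We begin with the known fact (see [8], [15]) that

$$nH(R(n,k))/k\to1\quad\text{a.s.} \tag{2.3}$$

Indeed, $H(R(N,k))$ is a uniform order statistic, so Chernoff's binomial bounds give $P[|NH(R(N,k))/k-1|>\varepsilon]\le2e^{-b(\varepsilon)k}$ with $b(\varepsilon)>0$. Sum over $k$ as in Lemma 1, along $N=\lceil(1+\varepsilon)^j\rceil$. Intermediate values of $n$ are covered because $R(n,k)$ is nonincreasing in $n$, and (2.3) follows on letting $\varepsilon\to0$.

In particular $H(R)\to0$. Let $r_0=\inf\{r:H(r)>0\}$. If $r_0=0$, then $R\to0$. If $r_0>0$, then $f(z)=0$ and $\theta(R)\le H(R)/r_0^p$. In both cases

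$$\theta(R)\to cf(z)\quad\text{a.s.} \tag{2.4}$$

Suppose that $f(z)>0$, so that $r_0=0$. Under (i) or (ii) there is an $r_2>0$ such that $\int e^{\gamma K}q_r$ is bounded for $r\le r_2$. Bernstein's inequality, applied conditionally on $R$, gives for each $\varepsilon>0$ a $b>0$ such that

$$P\Big[R\le r_2,\ \Big|A_{n,k}-\frac{k-1}{k}\,\frac{\bar f(R)}{\theta(R)}\Big|>\varepsilon\Big]\le2e^{-bk}.$$

Lemma 1 applies to these events. Also, for every $M$,

$$|\bar f(r)-f(z)|\le\frac M{r^p}\int_{S(r)}|f(x)-f(z)|\,dx+\int_{\{K>M\}}K(u)|f(z-ru)-f(z)|\,du.$$

For large $M$ the last term vanishes under (i), and is small uniformly in $r\le r_1$ under (ii). So $\bar f(r)\to f(z)$ as $r\to0$. Thus $A_{n,k}\to1/c$ a.s., and (2.2)–(2.4) give the result.

Now suppose that $f(z)=0$. Under (i), $A_{n,k}$ is bounded and (2.2)–(2.4) suffice. Under (ii) there is an $M$ with $1\le\int e^{\gamma K}q_r\le M/\theta(r)$ for $r_0<r\le r_1$. Markov's inequality gives

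$$P[R\le r_1,\ \gamma A_{n,k}>1+\log(M/\theta(R))]\le e^{-k}.$$

Eventually $R\le r_1$, since $H(R)\to0$. By Lemma 1, a.s. for large $n$,

$$f_{n,k}(z)\le2\gamma^{-1}\theta(R)\{1+\log(M/\theta(R))\},$$

and the right side tends to zero by (2.4). ∎

Because of the uniformity, $k$ may be chosen from the data in any way within the range (2.1).

**3.** *Almost sure consistency, converse results.* Neither (1.2) nor (1.3) can be relaxed.

THEOREM 2. *Let $f$ be continuous and positive at $z$, and let $K$ be any kernel.*

(a) *If $k(n)$ is nondecreasing and satisfies (1.1) but not (1.2), then $\limsup f_n(z)>f(z)$ a.s.*

(b) *If (1.3) fails, there is a nondecreasing $k(n)$ satisfying (1.1) and (1.2) for which $\limsup f_n(z)=\infty$ a.s.*

PROOF. Given an integer $\rho\ge2$, call the observations with indices in $(\rho^{i-1},\rho^i]$ the $i$th batch. Let $R_i'$ and $A_i'$ be the values of $R$ and $A$ computed from this batch alone, using $k(\rho^i)$ neighbors. These pairs are independent for different $i$. Each of the first $\rho^i$ observations is among the $k(\rho^i)$ nearest with probability $k(\rho^i)/\rho^i$. So for nondecreasing $k(n)$,

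$$P\big[(R_i',A_i')\ne(R(\rho^i),A_{\rho^i,k(\rho^i)})\text{ for some }1\le i\le\nu\big]\le\nu k(\rho^\nu)/\rho. \tag{3.1}$$

Note also that $q_r\to1/c$ uniformly on $B$ as $r\to0$.

(a) There is an $M$ such that $k(N)\le M\log\log N$ for infinitely many $N$. Let $N\to\infty$ through these values, with $\rho=\lceil(\log N)^2\rceil$ and $\nu=\lfloor\log N/\log\rho\rfloor$. The bound in (3.1) tends to zero. Fix $0<\varepsilon<1/2$ with $M\varepsilon^2\le1/2$, and let $F_i$ be the event

$$\rho^iH(R_i')\le k(\rho^i)/(1+\varepsilon),\qquad A_i'\ge(1-\varepsilon/2)/c.$$

Stirling's formula for the binomial distribution shows that, uniformly in $i\le\nu$, the first inequality has probability at least

$$\exp\Big\{-k(\rho^i)\Big(\log(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}+o(1)\Big)\Big\}\ge e^{-\varepsilon^2k(N)}\ge(\log N)^{-1/2}.$$

That inequality forces $R_i'\to0$. The laws of $K(U)$ under $q_r$ are uniformly integrable for small $r$, so by the weak law of large numbers the second inequality has conditional probability tending to one.

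Since $\nu(\log N)^{-1/2}\to\infty$, some $F_i$ with $i\le\nu$ occurs with probability tending to one. As $(1+\varepsilon)(1-\varepsilon/2)>1+\varepsilon/4$, (2.2) and (3.1) give $P[\sup_{n\ge\rho}f_n(z)>(1+\varepsilon/4)f(z)]\to1$. This proves (a).

(b) For each $l\ge1$ there are arbitrarily large $x_l$ with $\lambda\{K>x_l\}\ge e^{-x_l/l^2}$, since otherwise (1.3) would hold. Put

$$m_l=\lfloor x_l/l\rfloor,\qquad \nu_l=\lceil e^{2x_l/l^2}\rceil,\qquad \rho_l=m_l^2\nu_l^2,\qquad N_l=\rho_l^{\nu_l},$$

with $m_0=1$ and $N_0=0$. Choose the $x_l$ successively so large that $x_l\ge l^3$, $m_l>\max(m_{l-1},N_{l-1})$ and $\log\log N_l\le3x_l/l^2$. Set $k(n)=\min(m_l,\lfloor n^{1/2}\rfloor)$ for $N_{l-1}<n\le N_l$. This sequence is nondecreasing and satisfies (1.1) and (1.2), and $k(\rho_l^i)=m_l$ for $1\le i\le\nu_l$.

Use the batches with $\rho=\rho_l$ and $\nu=\nu_l$. For large $l$, with probability at least $1/2$ the radius $r=R_i'$ is so small that $q_r\ge1/(2c)$. Considering a single summand, we get $P[A_i'>x_l/m_l]\ge e^{-x_l/l^2}/(4c)$. By independence and (3.1), the probability that $A_{n,k(n)}\le l$ for all $n\in(N_{l-1},N_l]$ is at most $\exp(-e^l/4c)+e^{-2l}$. This is summable, so $\limsup A_{n,k(n)}=\infty$ a.s. Since $g_n(z)\to f(z)>0$ a.s., (2.2) proves (b). ∎

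Lemma 1 has no counterpart for the bandwidth estimator $\hat f_n(z)=(nr(n)^p)^{-1}\sum_{i\le n}K(Y_i/r(n))$, whose radius may change at every step. The next result, obtained by a random construction of the "sweeping out" kind used in ergodic theory, shows that the difference is real.

THEOREM 3. *Let $f$ be bounded near $z$, and let $r(n)$ decrease strictly to zero with $nr(n)^p/\log n\to0$. There is a bounded kernel for which, a.s., $\hat f_n(z)=0$ infinitely often.*

PROOF. Fix $l$ and put $q=2^{-l}/6$. The number of $i\le2N$ with $D_i<r(N)$ has mean $o(\log N)$. Choose $N\ge l$ so large that this number exceeds $\log N/(2\log(1/q))$ with probability less than $q$, and that $e^{-\sqrt N}<q$.

The ratios $D_i/r(n)$, for $i\le2N$ and $N<n\le2N$, are a.s. distinct. Divide $[0,1)$ into intervals so short that, except with probability $q$, no interval contains two ratios. Select each interval independently with probability $q$, and let $Q$ be the set of $u\in B$ whose norm lies in a selected interval.

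Call $n$ successful if every $Y_i/r(n)$, $i\le n$, which lies in $B$ lies in $Q$. Given data outside the two exceptional events, the values $n\in(N,2N]$ are successful independently, each with probability at least $N^{-1/2}$. So the probability that none is successful is at most $3q$. Also $E\lambda(Q)=qc$. By Markov's inequality there is a nonrandom choice $Q_l$ of $Q$ with $\lambda(Q_l)\le3qc$ for which the probability of no success is at most $9q$.

The union of the $Q_l$ has measure at most $c/2$. Let $K$ be uniform on its complement in $B$. Then $\hat f_n(z)=0$ at each successful $n$, and the Borel-Cantelli lemma applies. ∎

For example, let $f$ be continuous and positive at $z$, and let $k(n)\sim nr(n)^p\sim(\log n)^{1/2}$ with $r(n)$ strictly decreasing. With the kernel of Theorem 3, $f_n(z)$ is a.s. consistent and $\hat f_n(z)$ is not.

**4.** *Law of the iterated logarithm, bounded kernel case.* Let $K$ be bounded, and put

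$$\sigma^2=\int K^2(u)\,du,\qquad \psi_t(u)=e^{pt/2}K(e^tu),\quad -\infty<t<\infty.$$

Let $G$ be a centered Gaussian process with $EG(s)G(t)=\int\psi_s\psi_t$. It is stationary with variance $\sigma^2$, and only its finite dimensional distributions will be used. For a finite set $T$ write $\Gamma(T)=E\max_{t\in T}G(t)$. With $\tau_1,\tau_2,\ldots$ independent and uniform on $(0,1)$, define

$$w(m)=E\,\Gamma(\{\tau_1,\ldots,\tau_m\}),\qquad a_n=\sigma(2\log\log n)^{1/2}+w(k(n)).$$

The function $w$ is nonnegative and nondecreasing, and does not depend on $f$. We assume that

$$k(n)\text{ is nondecreasing, satisfies (1.2), and is regularly varying of index }\alpha\in[0,1). \tag{4.1}$$

The last condition means that $k(\lfloor xn\rfloor)/k(n)\to x^\alpha$ for each $x>0$.

THEOREM 4. *Let $f$ be continuous and positive at $z$, let $K$ be a bounded kernel, and let (4.1) hold. Then for either sign,*

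$$\limsup_{n\to\infty}\ \pm\frac{k(n)^{1/2}\{f_n(z)-\bar f(R(n))\}}{\sigma(2\log\log n)^{1/2}+w(k(n))}=c^{1/2}f(z)\quad a.s.$$

*The same holds when $n$ is restricted to a nonrandom set containing all integers in $[M,M^2]$ for infinitely many $M$.*

Three lemmas precede the proof. The first concerns $G$ alone, the second compares the data with $G$ at fixed radii, and the third passes to the radii $D_i$.

Let $\delta=1/L$, where $L$ is a positive integer, and put

$$\eta=\delta^{1/2}+\sup_{|t|\le\delta}\|\psi_t-\psi_0\|_2 .$$

Dilation is continuous in $L^2$, so $\eta\to0$ as $\delta\to0$. The letter $C$ denotes constants depending only on $K$, $p$, the norm and $\alpha$. Terms $O(\cdot)$ and $o(\cdot)$ may depend also on $\delta$, $f$ and $\{k(n)\}$.

Besides Bernstein's inequality and its maximal form, we use the following standard results (see [9], [10]).

(A) *Talagrand's convex distance inequality.* Let $F$ be a measurable function of independent variables. Suppose that for each $x$ there are $v_i(x)\ge0$ with $\sum v_i(x)^2\le v^2$ and $F(x)\le F(y)+\sum_{i:\,x_i\ne y_i}v_i(x)$ for all $y$. Then $P[|F-\operatorname{med}F|\ge u]\le4e^{-u^2/4v^2}$.

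(B) *Gaussian concentration and comparison.* The maximum of a centered Gaussian vector with variances at most $v^2$ differs from its mean by more than $u$ with probability at most $2e^{-u^2/2v^2}$. This mean does not decrease when the variances of all differences of coordinates are increased (Sudakov-Fernique).

(C) *Etemadi's inequality.* Partial sums $S_j$ of independent random vectors satisfy $P[\max_j|S_j|\ge3u]\le3\max_jP[|S_j|\ge u]$ in any norm.

(D) *Kolmogorov's lower bound.* Let $S$ be a sum of independent centered variables bounded by $b$, with $\operatorname{Var}S=s^2$. If $u\to\infty$ and $ub/s\to0$, then $P[S>us]\ge\exp\{-(1+o(1))u^2/2\}$.

LEMMA 2. *Let $T$ consist of $m$ independent uniform points in an interval of length $\delta$, and put $w_\delta(m)=E\Gamma(T)$. Then*

$$P[|\Gamma(T)-w_\delta(m)|>u]\le C\exp(-u^2/C\eta^2), \tag{4.2}$$

$$0\le w_\delta(m')-w_\delta(m)\le C\eta\{\log(2m'/m)\}^{1/2}\quad\text{for }m'\ge m, \tag{4.3}$$

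$$\sup_m|w_\delta(m)-w(m)|<\infty. \tag{4.4}$$

PROOF. Let $t_0$ be the left endpoint of the interval and $\xi(t)=G(t)-G(t_0)$. Then $E\xi(t)^2\le\eta^2$ on the interval. For fixed $T=(t_1,\ldots,t_m)$ we have $\Gamma(T)=E\max_T\xi$. Put $\Gamma_0(T)=E\max(0,\max_T\xi)$, so that $\Gamma\le\Gamma_0\le\Gamma+\eta$.

Let $E_i$ be the event that $\max_T\xi$ is positive and is first attained at index $i$, and let $v_i=E[\xi(t_i);E_i]$. The $E_i$ are disjoint. Therefore $\Gamma_0(T)=\sum v_i$, and for any $T'=(t_1',\ldots,t_m')$,

$$\Gamma_0(T')\ge\sum_{i:\,t_i'=t_i}v_i.$$

By the Schwarz inequality, $\sum v_i^2\le\eta^2\sum P(E_i)\le\eta^2$. So (A) applies to $\Gamma_0$. Passing from $\Gamma_0$ to $\Gamma$, and from the median to the mean, costs at most $C\eta$. This gives (4.2).

By (4.2) and (B), when $T$ is random and independent of $G$, the variable $\max_T\xi-w_\delta(m)$ has a tail bound of the form (4.2). The maximum of $j$ such variables, however dependent, has mean at most $C\eta(\log2j)^{1/2}$. Taking $j=\lceil m'/m\rceil$ independent sets of $m$ points proves (4.3).

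Now divide $(0,1)$ into $L$ intervals of length $\delta$. A sample of size $m$ from $(0,1)$ can be embedded in the union of $L$ samples of size $m$, one from each interval. The maximum of $G$ over any one of these differs from $w_\delta(m)$ by a variable with mean absolute value at most $C$. Hence $w(m)\le w_\delta(m)+CL$.

Conversely, a sample $T'$ of size $2Lm$ from $(0,1)$ has at least $m$ points in $(0,\delta)$ with probability at least $2/3$, by the one-sided Chebyshev inequality. So a sample $T$ of size $m$ from $(0,\delta)$ can be coupled with $T'$ so that $P[\Gamma(T)\le\Gamma(T')]\ge2/3$. Applying (4.2) to both gives $w_\delta(m)\le w(2Lm)+C$. Since $w=w_1$, (4.3) completes the proof of (4.4). ∎

We have $w_\delta(m)\le\eta(2\log m)^{1/2}$, and $\eta$ can be made arbitrarily small. So (4.4) shows that for every bounded kernel

$$w(m)=o((\log m)^{1/2}). \tag{4.5}$$

We turn to the data. For large $N$ write $k=k(N)$, $\ell=\log\log N$ and

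$$s_N=p^{-1}\log\{cf(z)N/k(N)\}.$$

Let $I\subset[s_N-1,s_N+1]$ be an interval of length $\delta$ with left endpoint $t_0$. For $J\subset\{1,\ldots,2N\}$ and $t\in I$, put $\beta=|J|/N$ and

$$Z_J(t)=(Nf(z))^{-1/2}\sum_{i\in J}\{\psi_t(Y_i)-E\psi_t(Y_i)\},\qquad \Delta_J(t)=Z_J(t)-Z_J(t_0).$$

Let $\chi_i$ be the indicator of $D_i<e^{1-s_N}$. Then $E\chi_i=O(k/N)$, and $\psi_t(Y_i)=0$ for all $t\in I$ unless $\chi_i=1$. Consequently, uniformly in $t\in I$,

$$\text{the }i\text{th summand of }Z_J(t)\text{ is }O(k^{-1/2})(\chi_i+k/N). \tag{4.6}$$

If $\phi$ is a linear combination of the $\psi_t$, $t\in I$, continuity of $f$ at $z$ gives $E\phi(Y_1)^2=(1+o(1))f(z)\int\phi^2$. Also $(E\phi(Y_1))^2\le E\chi_1\,E\phi(Y_1)^2$. So, uniformly over all such combinations,

$$\operatorname{Var}\sum_jb_jZ_J(t_j)=\beta(1+o(1))\operatorname{Var}\sum_jb_jG(t_j). \tag{4.7}$$

Finally, $\zeta_i=-\log D_i$ has on $I$ the density

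$$(1+o(1))\,p\,e^{-p(t-s_N)}\,k/N. \tag{4.8}$$

Call an event *nearly certain* if its complement has probability $O((\log N)^{-2})$, uniformly in the nonrandom sets $I$, $J$, $T$ under discussion.

LEMMA 3. *Under the conditions of Theorem 4, let $T\subset I$ be nonrandom and nonempty, with at most $k(\log N)^3$ points. For either sign it is nearly certain that*

$$\big|\max_T(\pm\Delta_J)-\beta^{1/2}\Gamma(T)\big|\le C\eta\{\Gamma(T)+\ell^{1/2}\}.$$

PROOF. By (4.7), $\operatorname{Var}\Delta_J(t)\le3\eta^2$ for large $N$. Suppose first that $k<(\log N)^{12}$. Then $|T|\le(\log N)^{15}$, so $\Gamma(T)\le\eta(30\ell)^{1/2}$. By (4.6), (1.2) and Bernstein's inequality,

$$P[|\Delta_J(t)|>11\eta\ell^{1/2}]\le2(\log N)^{-17}$$

for large $N$. Summing over $T$ proves the assertion.

For $k\ge(\log N)^{12}$ we use Lindeberg's method with a smoothed maximum, as in Chatterjee [3] and Chernozhukov, Chetverikov and Kato [4]. Let $W$ be a centered Gaussian vector with the covariance of $(\Delta_J(t))_{t\in T}$. Put

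$$b=\log(3|T|)=O(\log N),\qquad F(y)=b^{-1}\log\sum_{t\in T}e^{by_t}.$$

Then $\max y\le F(y)\le\max y+1$. The absolute partial derivatives of $F$ of orders one, two and three have sums at most $1$, $2b$ and $6b^2$. Fix a smooth nondecreasing $h$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For every $x$, the absolute third partial derivatives of $h(F(y)-x)$ have sum $O(b^2)$.

Replace the summands of $\pm\Delta_J$ one at a time by independent centered Gaussian vectors with the same covariance. In the maximum norm, the third absolute moments of the original summands have sum $O(k^{-1/2})$, by (4.6). The Gaussian summands have coordinates of variance $O(1/N)$, so for them the sum is $O(b^{3/2}N^{-1/2})$. Taylor's formula gives, uniformly in $x$,

$$|Eh(F(\pm\Delta_J)-x)-Eh(F(W)-x)|=O(b^{7/2}k^{-1/2})=O((\log N)^{-2}).$$

Therefore

$$P[\max_T(\pm\Delta_J)\ge x+2]\le P[\max W>x]+O((\log N)^{-2}),$$

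and the same holds with the two maxima interchanged. By (4.7) and (B), $E\max W=\beta^{1/2}(1+o(1))\Gamma(T)$, and it is nearly certain that $\max W$ is within $C\eta\ell^{1/2}$ of its mean. The lemma follows because $\eta>0$ is fixed and $\ell\to\infty$. ∎

The points at which $Z_J$ is actually needed belong to $T^*=\{\zeta_1,\ldots,\zeta_{2N}\}\cap I$, which depends on the data. We handle this dependence by estimating the Lebesgue measure of level sets.

LEMMA 4. *Under the conditions of Theorem 4, each of the following is nearly certain.*

(a) *$|\Delta_J(t)|\le\beta^{1/2}w(k)+C\eta a_N$ for all $t\in T^*$.*

(b) *$|Z_{J'}(t)|\le C(\beta^{1/2}+\eta)a_N$ for all $t\in T^*$ and all initial segments $J'$ of $J$.*

(c) *Provided $J$ contains no index $i\le\delta N$, there is for either sign an $i\le\delta N$ with $\zeta_i\in I$ and $\pm\Delta_J(\zeta_i)\ge\beta^{1/2}w(k)-C\eta a_N$.*

PROOF. Let $T$ consist of $m$ independent uniform points of $I$, independent of the data, where $k(\log N)^{-3}\le m\le k(\log N)^3$. By Lemma 2 it is nearly certain that

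$$|\Gamma(T)-w(k)|\le C\eta\ell^{1/2}. \tag{4.9}$$

Conditioning on $T$ and using Lemma 3, it is nearly certain that

$$\big|\max_T(\pm\Delta_J)-\beta^{1/2}w(k)\big|\le C\eta a_N. \tag{4.10}$$

(a) Take $m=\lceil k(\log N)^2\rceil$, $\xi=|\Delta_J|$ and $x=\beta^{1/2}w(k)+C\eta a_N$. Let $Q=\{t\in I:\xi(t)>x\}$. By (4.10), it is nearly certain that $T$ misses $Q$. When $\lambda(Q)>\delta/m$, the conditional probability that $T$ meets $Q$ exceeds $1/2$. Hence it is nearly certain that $\lambda(Q)\le\delta/m$.

Let $\xi_i$ be $\xi$ recomputed with $X_i$ replaced by an independent copy. By (4.6), $|\xi-\xi_i|\le1$ on $I$ for large $N$. The set $Q_i=\{t\in I:\xi_i(t)>x+1\}$ is therefore contained in $Q$, and it is independent of $\zeta_i$. If $\zeta_i\in I$ and $\xi(\zeta_i)>x+2$, then $\zeta_i\in Q_i$. By (4.8),

$$P[\lambda(Q)\le\delta/m,\ \xi(t)>x+2\text{ for some }t\in T^*]\le\sum_{i=1}^{2N}P[\zeta_i\in Q_i,\ \lambda(Q_i)\le\delta/m]=O(k/m).$$

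Since $k/m\le(\log N)^{-2}$, this proves (a).

(b) Keep the same $m$, and take $\xi=\max_{J'}|\Delta_{J'}|$ and $x=C(\beta^{1/2}+\eta)a_N$. Given a $T$ satisfying (4.9), Lemma 3 applies uniformly to all $J'$. So (C) shows that $\max_T\xi\le x$ is nearly certain. The argument of (a) applies unchanged to this $\xi$, and bounds it by $x+2$ on $T^*$. By (4.6), (4.7) and the maximal Bernstein inequality, it is also nearly certain that $\max_{J'}|Z_{J'}(t_0)|\le C(\beta^{1/2}+\eta)\ell^{1/2}$. Adding the two bounds gives (b).

(c) Take $m=\lceil k(\log N)^{-2}\rceil$, and let $Q$ be the set of $t\in I$ with $\pm\Delta_J(t)\ge\beta^{1/2}w(k)-C\eta a_N$. By (4.10), it is nearly certain that $T$ meets $Q$. When $\lambda(Q)<\delta/2m$, the conditional probability that $T$ misses $Q$ is at least $1/2$. Hence it is nearly certain that $\lambda(Q)\ge\delta/2m$.

The $\zeta_i$ with $i\le\delta N$ are independent of $Q$. By (4.8), they all miss such a set with probability at most $\exp(-b'k/m)$, where $b'>0$ does not depend on $N$. Since $k/m\ge\frac12\min(k,(\log N)^2)$, we have $k/(m\ell)\to\infty$. This proves (c). ∎

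PROOF OF THEOREM 4. Put $t(n)=-\log R(n)$ and

$$V_n=\{nR(n)^p/f(z)\}^{1/2}\{f_n(z)-\bar f(R(n))\}.$$

By (2.3) and (2.4), a.s.,

$$nR(n)^p\sim k(n)/(cf(z)),\qquad t(n)-s_n\to0. \tag{4.11}$$

So we must show that $\limsup\pm V_n/a_n=1$ a.s. Since $E\psi_t(Y_1)=e^{-pt/2}\bar f(e^{-t})$, we have

$$(n/N)^{1/2}V_n=Z_{\{1,\ldots,n\}}(t(n))\quad\text{when }n\le2N,\ t(n)\in I. \tag{4.12}$$

For the upper bound, take $N=N_j=\lceil e^{j\delta/4}\rceil$, $I=[s_N-\delta/2,s_N+\delta/2]$ and $J=\{1,\ldots,N\}$. Along a geometric sequence, nearly certain events hold a.s. for all large $j$. By (4.1), $|s_n-s_N|\le\delta/4+o(1)$ for $N_j\le n\le N_{j+1}$. Thus by (4.11), eventually $t(n)\in T^*$ for all these $n$. The right side of (4.12) equals

$$Z_J(t_0)+\Delta_J(t(n))+Z_{(N,n]}(t(n)).$$

Bernstein's inequality gives, for large $j$,

$$P[|Z_J(t_0)|>(1+\delta)\sigma(2\ell)^{1/2}]\le2(\log N)^{-1-\delta},$$

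which is summable in $j$. Lemma 4(a) bounds the second term in absolute value by $w(k)+C\eta a_N$. Lemma 4(b), applied to the indices in $(N_j,N_{j+1}]$, bounds the third by $C\eta a_N$. Since $a_N\le a_n$, we obtain $\limsup|V_n|/a_n\le1+C\eta$ a.s.

For the lower bound, take

$$N=L^j,\qquad N'=\lfloor Ne^{3p\delta/(1-\alpha)}\rfloor,\qquad I=[s_N+\delta,s_N+2\delta],\qquad J=(\delta N,N],$$

with $\delta$ so small that $e^{3p\delta/(1-\alpha)}\le2$. By (4.1), $s_{N'}-s_N\to3\delta$. Hence a.s. for large $j$ the interval $I$ lies strictly between $t(N)$ and $t(N')$. By Lemma 4(c), a.s. for large $j$ there is an $i\le\delta N$ with $\zeta_i\in I$ and

$$\Delta_J(\zeta_i)\ge(1-\delta)^{1/2}w(k)-C\eta a_N.$$

We claim that $R(n)=D_i$ for some $n\in(N,N')$. Let $d(n)$ be the rank of $D_i$ among $D_1,\ldots,D_n$, minus $k(n)$. Since $R(N')<D_i<R(N)$, we have $d(N)<0<d(N')$. Because $k(n)$ is nondecreasing, $d(n+1)\le d(n)+1$. So $d$ takes the value zero, as claimed.

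For this $n$, the right side of (4.12) is

$$Z_J(t_0)+\Delta_J(\zeta_i)+Z_{[1,\delta N]}(\zeta_i)+Z_{(N,n]}(\zeta_i).$$

The sets $[1,\delta N]$ and $(N,N']$ contain at most $C\delta N$ indices. By Lemma 4(b), the last two terms are therefore eventually at most $C\eta a_N$ in absolute value.

The sets $J$ for different $j$ are disjoint, so the events

$$Z_J(t_0)>(1-\delta)\sigma(2\ell)^{1/2} \tag{4.13}$$

are independent. By (4.6), (4.7) and (D), their probabilities are eventually at least $(j\log L)^{-1+\delta/2}$. So a.s. infinitely many of them occur. For each large $j$ at which (4.13) occurs, we have found an $n\in(N,N')$ with $V_n\ge(1-C\eta)a_N$. By (4.1) and (4.3), $a_n/a_N\to1$ uniformly for $N\le n\le2N$. Thus $\limsup V_n/a_n\ge1-C\eta$ a.s. The same argument applies to $-V_n$, and letting $\delta\to0$ proves the first assertion.

For the second assertion, retain only those $j$ for which all integers in $[L^j,2L^j]$ belong to the given set. These include all $j\in[j_1,2j_1-3]$ for infinitely many $j_1$. The probabilities of (4.13) still have infinite sum, and nothing else changes. ∎

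The centering $\bar f(R(n))$ may be replaced by $f(z)$ whenever their difference is a.s. $o(a_nk(n)^{-1/2})$. By (4.11) this is so under condition (3.3) of [13], which is used there for asymptotic normality. It is also so if $f$ is twice continuously differentiable near $z$, $K$ is even, and $k(n)=O(n^{4/(p+4)})$, for then $\bar f(r)-f(z)=O(r^2)$.

**5.** *The classical norming.* The limiting normal law of $k(n)^{1/2}(f_n(z)-f(z))$ found in [13] has variance $c\sigma^2f^2(z)$. Theorem 4 tells exactly what happens under the iterated logarithm norming which this variance suggests.

COROLLARY 1. *Under the conditions of Theorem 4, for either sign,*

$$\limsup_{n\to\infty}\ \pm\frac{k(n)^{1/2}\{f_n(z)-\bar f(R(n))\}}{\{2c\sigma^2f^2(z)\log\log n\}^{1/2}}=1+\limsup_{n\to\infty}\frac{w(k(n))}{\sigma(2\log\log n)^{1/2}}\quad a.s. \tag{5.1}$$

PROOF. The inequality $\le$ follows at once from Theorem 4. Choose a sequence of integers $M\to\infty$ along which the upper limit on the right is attained. For $M\le n\le M^2$ we have $w(k(n))\ge w(k(M))$ and $\log\log n\le\log\log M+\log2$. The second assertion of Theorem 4, applied to the union of these intervals, gives the reverse inequality. ∎

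Thus the classical law, in which (5.1) equals one, holds if and only if $w(k(n))=o((\log\log n)^{1/2})$. For instance, Dudley's entropy bound [10] shows that $w$ is bounded if $\|\psi_t-\psi_0\|_2=O(|\log t|^{-b})$ as $t\downarrow0$ for some $b>1/2$. This includes the kernels in common use. Our last result identifies the sequences for which no such condition is needed.

THEOREM 5. *Let $f$ be continuous and positive at $z$, and let (4.1) hold. If $\log k(n)=O(\log\log n)$, then (5.1) equals one for every bounded kernel. Otherwise there is a continuous kernel, depending on $u$ only through $\|u\|$, for which (5.1) is infinite.*

PROOF. The first statement follows from (4.5). For the second we use the uniform boundedness principle. The use of Gaussian maxima to disprove a.s. bounds in this way is in the spirit of Bourgain [2].

Let $\mathcal B$ be the Banach space of continuous functions of $\|u\|$ which vanish outside $B$, with the supremum norm. Define $w_K(m)$ as before for each $K\in\mathcal B$, whether or not it is a density. We may realize $G(t)$ as the integral of $\psi_t$ against white noise, which is linear in $K$. So $K\mapsto w_K(m)$ is a seminorm. It is continuous because $w_K(m)\le\|K\|_2(2\log m)^{1/2}$.

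Consider the elements $K_b(u)=(1-\|u\|)^+\cos(b\|u\|)$ of the unit ball of $\mathcal B$, and let $b\to\infty$. By the Riemann-Lebesgue lemma in the variable $\|u\|$, the covariance of $G(s)$ and $G(t)$ tends to zero for $s\ne t$, while the variance tends to $v=\frac12\int_B(1-\|u\|)^2du>0$. By dominated convergence, $w_{K_b}(m)$ tends to the expected maximum of $m$ independent $N(0,v)$ variables. Hence for large $m$ the seminorm $w_K(m)$ has supremum at least $(v\log m)^{1/2}$ on the unit ball.

If $\log k(n)/\log\log n$ is unbounded, the seminorms $w_K(k(n))/(\log\log n)^{1/2}$ are therefore not uniformly bounded on the unit ball. So they are unbounded at some $K\in\mathcal B$. By subadditivity they are unbounded at the positive or the negative part of $K$. Dividing that part by its integral gives a continuous radial kernel, for which the right side of (5.1) is infinite. ∎

In particular, let $f$ be constant and positive near $z$, and let $k(n)=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. With the kernel of Theorem 5, $f_n(z)$ is a.s. consistent, and by [13] it is asymptotically normal at rate $k(n)^{-1/2}$. Nevertheless, with probability one its error is not $O((\log\log n/k(n))^{1/2})$.

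References

[1] Arcones, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* 2, no. 5, 1-39.

[2] Bourgain, J. (1988). Almost sure convergence and bounded entropy. *Israel J. Math.* 63, 79-97.

[3] Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2786-2819.

[5] Devroye, L. and Penrod, C. S. (1984). The consistency of automatic kernel density estimates. *Ann. Statist.* 12, 1231-1249.

[6] Dony, J. and Einmahl, U. (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *High Dimensional Probability V*, IMS Collections 5, 308-325.

[7] Hall, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete* 56, 47-61.

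[8] Kiefer, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* 1, 227-244.

[9] Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

[10] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[11] Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* 36, 1049-1051.

[12] Moore, D. S. and Yackel, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* 5, 143-154.

[13] Moore, D. S. and Yackel, J. W. (1977). Large sample properties of nearest neighbor density function estimators. *Statistical Decision Theory and Related Topics II*, Academic Press, New York.

[14] Ralescu, S. S. (1995). The law of the iterated logarithm for the multivariate nearest neighbor density estimators. *J. Multivariate Anal.* 53, 159-179.

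[15] Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* 45, 73-88.
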